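# What Posterior Variance Certifies in Multi-Fidelity Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust multi-fidelity Bayesian optimization allows cheap information sources to stand in for the objective when the posterior variance is small. We ask whether certainty is a valid substitute for primary data: if a multi-fidelity run ends at least as certain as a single-fidelity run, does it optimize as well? When queries are adaptive it need not, and we bound the loss for every acquisition function, kernel and horizon.

Against a fixed design, a smaller average posterior covariance on every objective allows the regret to double, and no more. Half the covariance rules out any harm. Both constants are optimal. Against an adaptive competitor, the loss is at most logarithmic, and a logarithm is necessary. Our main result is a Sudakov–Fernique inequality for martingales: if their pairwise quadratic variations at the final time dominate the increment variances of a Gaussian process, then their expected maximum is at least 1/17 of the Gaussian one. Consequently, an almost sure bound on the posterior variances of differences protects both the regret and the improvement over the prior, up to universal constants.

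## 1 INTRODUCTION

Bayesian optimization (BO) searches for the maximum of an expensive function by choosing each query from a Gaussian process (GP) posterior. Multi-fidelity BO (MFBO) may also query cheaper auxiliary information sources (ISs). These can save budget, but they can also leave the user worse off than single-fidelity BO (SFBO).

Mikkola et al. (2023) guard against this with a variance test. Their algorithm skips a primary query only if the joint model is already certain enough about its outcome. They justify the test by tracking two acquisition trajectories. The resulting no-harm bound requires a smooth acquisition function and grows exponentially with the horizon.

The test rests on a principle that can be studied separately: *data that leave us more certain should be at least as useful for optimization.* For designs fixed in advance, suitable forms of this principle are classical. An MFBO run, however, chooses which uncertainty to remove after looking at its data. Its posterior is Gaussian, but the distribution of its posterior mean, which determines the regret, generally is not.

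We determine how much of the principle survives. The relevant quantity is the posterior variance of the differences $f(x)-f(x')$, which we call the gap variance.

| Competitor | What is dominated | Guarantee |
|---|---|---|
| Any adaptive run | Average gap variances, on objectives where the pair ties for the maximum | Regret within a logarithmic factor; a logarithm is necessary |
| Fixed design | Average covariance, on each objective | Regret within a factor 2, which is optimal |
| Fixed design | Gap variances, almost surely | Regret within a factor 6; gain within a factor 17 for a constant prior mean |

The last row needs a new comparison inequality for martingales, Theorem 2.

## 2 PRELIMINARIES

### Problem setup

Let $\mathcal X$ be a set of $n\ge2$ points. The sources $f^{(1)},\dots,f^{(m)}$ on $\mathcal X$ are jointly Gaussian and have positive query costs. The objective is the primary IS, $f=f^{(m)}\sim N(\mu_0,K)$. A query $(x,\ell)$ returns $f^{(\ell)}(x)$ plus independent Gaussian noise.

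A *run* makes a bounded number of queries. It chooses them, and decides when to stop, using its past data and an independent random seed. Given its final data $\mathcal D$, which include the seed, the posterior of $f$ is $N(\mu,\Sigma)$. The matrix $\Sigma$ is determined by the list of queries. A *fixed design* is a run whose list is deterministic. Subscripts MF and SF distinguish the run under study from its competitor.

### Regret and certainty

**Definition 1 (Regret and gain).** The inference regret and the gain of a run are
$$R=\mathbb E\max f-\mathbb E\max\mu,\qquad \mathrm{Gain}=\mathbb E\max\mu-\max\mu_0 .$$
The Thompson regret $R^{\rm TS}$ is the expected regret of recommending the maximizer of a posterior sample. Thus $R\le R^{\rm TS}$.

Regret and gain have a fixed sum. A multiplicative regret bound is informative when the budget is large, and a multiplicative gain bound when it is small.

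**Definition 2 (Gap variance).** For $x\ne x'$ and $z\in\mathbb R^{\mathcal X}$, let
$$\sigma^2(x,x')=\operatorname{Var}(f(x)-f(x')\mid\mathcal D),\qquad v(x,x';z)=\mathbb E[\sigma^2(x,x')\mid f=z].$$

We write $\preceq$ for the positive semidefinite order, $\varphi$ and $\bar\Phi$ for the standard normal density and upper tail, and $\varphi_0=\varphi(0)$.

## 3 RELATED WORK

The guarantee of Mikkola et al. (2023) is an additive, high-probability bound on the simple regret of one algorithm. Ours are multiplicative bounds in expectation for all runs that meet a variance condition. Gap variances are a standard design criterion in best-arm identification (Soare et al., 2014).

Two fixed Gaussian designs with ordered covariances are ordered for all decision problems (Hansen and Torgersen, 1974). For optimization, ordered gap variances suffice, by the Sudakov–Fernique inequality (see Chatterjee, 2005). Adaptivity can make estimation harder than the information matrix suggests (Lattimore, 2023), so these conclusions do not transfer automatically.

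For martingales, an *upper* bound on the final quadratic variation gives domination by a Gaussian (Eldan and Lehec, 2014; see also van Handel, 2025). The multivariate *lower* comparisons known to us use further structure:

- Bizeul and Klartag (2025) bound the instantaneous covariance from below.
- Brazitikos (2026) uses concentration of the accumulated covariance.
- Bou-Rabee et al. (2026) use a second moment argument for martingales at well-separated sites.
- Pathak and Zhivotovskiy (2026) treat laws whose translates have quadratically bounded relative entropy. A martingale need not qualify, since its terminal law can be discrete.

Comparing each projection by a time change is also insufficient, because projections do not determine convex order (Guéant, 2026). Theorem 2 assumes only a lower bound for each pair at the final time.

Its proof uses stochastic localization (Eldan, 2013) and chaining with mutual information (Asadi et al., 2018). It also uses the rate-distortion approach to Talagrand's majorizing measure theorem (Liu, 2025; Zadik, 2026). Fixing the law of the maximizer is an idea of Fernique, explained by van Handel (2025). The new ingredient is a localization that runs at a different speed on each scale, together with estimate (7). The regret bounds use Gaussian integration by parts on the soft maximum, as in Chatterjee (2005), and a monotonicity argument of Chernozhukov et al. (2015).

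## 4 PITFALLS OF VARIANCE CERTIFICATES

Four examples on two points show what cannot be expected. Let $f(1),f(2)$ be independent $N(0,1/2)$ variables, with noise variance $1/2$ unless stated otherwise. A *sweep* queries $f$ once at each point. An MF run may use a cheap exact copy of $f$ for this purpose.

After $k$ sweeps, $\Sigma=K/(k+1)$. The difference $y$ between the two outcomes of the first sweep is $f(1)-f(2)$ plus standard normal noise. Stopping at that point has conditional regret
$$2^{-1/2}\,\tau(|y|/\sqrt2),\qquad \tau(u)=\varphi(u)-u\bar\Phi(u).$$
A fixed design with gap variance $v_0$ has regret $\varphi_0(1-\sqrt{1-v_0})$.

**Example 1 (Pointwise variances are insufficient).** Raise the noise variance to 1. One sweep leaves variance $1/3$ at each point and has positive gain. Nine queries to an auxiliary IS equal to $(f(1)+f(2))/2$ leave variance $1/4+1/13<1/3$ at each point, and have zero gain.

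**Example 2 (Adaptivity can double the regret).** Fix $\rho>0$ and let SF make $k$ sweeps, so that $v_0=1/(k+1)$. Let MF stop after one sweep if $|y|\le\eta$, and otherwise make $k^2$ sweeps. Take $\eta=(\rho v_0-k^{-2})/\varphi_0$.

Given any $f$, MF stops early with probability at most $2\eta\varphi_0$. Hence $\mathbb E[\Sigma_{\rm MF}\mid f]\preceq\rho\Sigma_{\rm SF}$. As $k\to\infty$, early stopping contributes regret $(1+o(1))\eta\varphi_0^2$, whereas $R_{\rm SF}\sim\varphi_0v_0/2$. Therefore
$$\liminf_{k\to\infty} R_{\rm MF}/R_{\rm SF}\ge2\rho .$$

**Example 3 (No constant works against an adaptive competitor).** Let SF stop after one sweep if $|y|\ge t$. Let MF stop after one sweep on an independent coin toss of probability $p=2\bar\Phi(t)$. Otherwise each makes $N$ sweeps. Given any $f$, SF stops early with probability at least $p$, so $\mathbb E[\Sigma_{\rm MF}\mid f]\preceq\mathbb E[\Sigma_{\rm SF}\mid f]$. As $N\to\infty$,
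$$R_{\rm MF}\to p\varphi_0(1-2^{-1/2}),\qquad R_{\rm SF}\to\sqrt2\int_{t/\sqrt2}^\infty\tau(u)\varphi(u)\,du .$$
Since $\tau(u)\sim\varphi(u)/u^2$, the second limit is asymptotic to $p\varphi_0/t^2$ as $t\to\infty$. The ratio of the regrets is thus asymptotic to $(2-\sqrt2)\log(1/R_{\rm SF})$.

**Example 4 (Averages do not protect the gain).** Choose the noise so that one sweep leaves covariance $(1-\epsilon)K$. Its gain is $\varphi_0\sqrt\epsilon$. Let MF sweep until $\Sigma\preceq K/2$ with probability $2\epsilon$, and otherwise do nothing. Then $\mathbb E[\Sigma_{\rm MF}\mid f]\preceq(1-\epsilon)K$, but its gain is at most $2\epsilon\varphi_0$.

## 5 CERTIFIED MFBO ALGORITHM

These examples suggest choosing a fixed reference design and requiring
$$\sigma^2_{\rm MF}(x,x')\le\sigma^2_{\rm SF}(x,x')\quad\text{for all }x\ne x',\text{ almost surely.}\tag{1}$$
Posterior variances can be computed before outcomes are seen, so (1) can be enforced around any acquisition function $\alpha$.

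**Algorithm 1.** Initialize a fallback list $B$ to an affordable reference design, and repeat:

1. Obtain a proposal $(x,\ell)$ by maximizing $\alpha$.
2. Search for a list $B'$ such that the proposal followed by $B'$ is affordable and ends with the inequalities in (1).
3. If one is found, execute the proposal and set $B\leftarrow B'$.
4. Otherwise execute and remove the first query of $B$, or stop if $B$ is empty.

At every round, executing $B$ is affordable and would achieve (1). Hence (1) holds at termination, even if the search in step 2 is heuristic.

## 6 THEORETICAL RESULTS

**Assumption 1.** The joint Gaussian model is known and correctly specified.

**Assumption 2.** The matrix $K$ is positive definite, and the noise variances are positive.

We begin with an exact formula relating certainty to regret. Define the *tie measure* of a pair by
$$\nu_{xx'}(E)=\frac{\mathbb P\big(f\in E,\ f(x)=\max f\ \big|\ f(x)=f(x')\big)}{\sqrt{2\pi\operatorname{Var}(f(x)-f(x'))}}.$$
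It depends only on the prior.

**Proposition 1.** For every run, with the sum over unordered pairs,
$$R^{\rm TS}=\sum_{\{x,x'\}}\int v(x,x';z)\,\nu_{xx'}(dz).$$

**Proposition 2.** Let $\kappa^2=\max_{x,x'}\operatorname{Var}(f(x)-f(x'))$. For every run,
$$R^{\rm TS}\le12R\log(en\kappa/R).$$

*Proofs.* See Supplementary A.1 and A.2. ∎

**Corollary 1 (Adaptive competitor).** Let MF and SF be arbitrary runs. Suppose that $v_{\rm MF}(x,x';z)\le\rho\,v_{\rm SF}(x,x';z)$ whenever both $x$ and $x'$ maximize $z$. Then
$$R_{\rm MF}\le R^{\rm TS}_{\rm MF}\le\rho R^{\rm TS}_{\rm SF}\le12\rho R_{\rm SF}\log(en\kappa/R_{\rm SF}).$$

*Proof.* Apply Proposition 1 to both runs, then Proposition 2 to SF. ∎

Thus the principle holds exactly for Thompson recommendations, and only certainty about the contenders for the maximum matters. For the inference regret, Example 3 shows that the dependence on $\log(1/R_{\rm SF})$ is optimal. It disappears against a fixed design.

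**Theorem 1 (Regret comparison).** Let MF be any run and SF a fixed design.

(i) If $\mathbb E[\Sigma_{\rm MF}\mid f]\preceq\rho\Sigma_{\rm SF}$ almost surely, then
$$R_{\rm MF}\le\max\{1,2\rho\}\,R_{\rm SF}.$$

(ii) If $v_{\rm MF}(x,x';f)\le\rho\,\sigma^2_{\rm SF}(x,x')$ almost surely for all pairs, then
$$R_{\rm MF}\le\max\{1,4\rho+2\sqrt\rho\}\,R_{\rm SF}.$$

*Proof.* See Supplementary A.3. ∎

By Example 2, the factor in (i) is optimal for every $\rho\ge1/2$. In particular, $\rho=1/2$ is the exact threshold for a no-harm guarantee under that hypothesis.

The gain requires a different argument, since by Example 4 no such averaged hypothesis controls it. The following is our main result.

**Theorem 2 (Sudakov–Fernique for martingales).** Let $W$ be a Brownian motion in $\mathbb R^r$, and let
$$M_t(x)=\int_0^ta_u(x)\cdot dW_u,\qquad x\in\mathcal X,\quad t\le T,$$
where $a$ is progressively measurable and square integrable. Let $G$ be a centered Gaussian process on $\mathcal X$. Suppose that, almost surely,
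$$\int_0^T|a_t(x)-a_t(x')|^2dt\ \ge\ \mathbb E\big(G(x)-G(x')\big)^2\quad\text{for all }x,x'.\tag{2}$$
Then, for every $b\in\mathbb R^{\mathcal X}$,
$$\mathbb E\max(b+M_T)\ \ge\ \mathbb E\max(b+G/17).$$

*Proof.* See Supplementary A.4. ∎

The quadratic variations need not be bounded above or concentrated. Different pairs may accumulate theirs at different random times.

Applying the theorem to finite families of linear forms, and then using monotone convergence, gives a convex order statement. If the matrix quadratic variation satisfies $\langle M\rangle_T\succeq\operatorname{Cov}G$ almost surely, then $\mathbb E\Psi(M_T)\ge\mathbb E\Psi(G/17)$ for every convex $\Psi:\mathbb R^{\mathcal X}\to\mathbb R$.

**Corollary 2 (Certified runs).** Let SF be a fixed design. Every run satisfying (1), including Algorithm 1, has $R_{\rm MF}\le6R_{\rm SF}$ and
$$\mathbb E\max\mu_{\rm MF}\ge\mathbb E\max\Big(\mu_0+\frac{\mu_{\rm SF}-\mu_0}{17}\Big).$$
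If $\mu_0$ is constant, then $\mathrm{Gain}_{\rm MF}\ge\mathrm{Gain}_{\rm SF}/17$.

*Proof.* The regret bound is Theorem 1(ii) with $\rho=1$.

Let $\zeta_t$ be the standardized prediction error of the $t$-th observation. The GP update reads
$$\mu_t=\mu_{t-1}+a_t\zeta_t,\qquad\Sigma_t=\Sigma_{t-1}-a_ta_t^\top,$$
where $a_t$ is bounded and determined by the seed and $\zeta_1,\dots,\zeta_{t-1}$. After the run stops, take $a_t=0$ and fresh normal variables $\zeta_t$.

The $\zeta_t$ are independent standard normals, independent of the seed. Adding independent Brownian bridges makes them the unit increments of a Brownian motion. Then $\mu_{\rm MF}-\mu_0=M_T$, with $\langle M\rangle_T=K-\Sigma_{\rm MF}$. The Gaussian process $G=\mu_{\rm SF}-\mu_0$ has covariance $K-\Sigma_{\rm SF}$, so (1) is exactly (2). ∎

## 7 CONCLUSIONS

Posterior certainty does certify optimization performance, provided that it concerns differences between points. Adaptivity costs at most a universal constant against a fixed design, and a logarithm against an adaptive competitor.

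The factor 2 is optimal and the logarithm is necessary under the averaged hypotheses. We do not claim that 6 and 17 are optimal, and we leave open whether both can be replaced by 1 under (1). The BO guarantees require a correct joint model, so they cover uninformative sources but not misspecified ones. Algorithm 1 has not been evaluated experimentally.

# Supplementary Material

## A Proofs

Let $F_\beta(z)=\beta^{-1}\log\sum_xe^{\beta z_x}$, which converges uniformly to $\max z$ as $\beta\to\infty$. Write $p=\nabla F_\beta$, and let $e_{xx'}$ be the difference of the coordinate vectors at $x$ and $x'$. Then
$$\nabla^2F_\beta=\beta\sum_{\{x,x'\}}p_xp_{x'}\,e_{xx'}e_{xx'}^\top.\tag{3}$$
We use Gaussian integration by parts in the following form. If $X\sim N(c,C)$ and $\psi$ has a bounded continuous Jacobian $D\psi$, then
$$\mathbb E\langle\psi(X),X-c\rangle=\mathbb E\operatorname{tr}(C\,D\psi(X)).$$

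### A.1 Proposition 1

Let $x^*$ maximize $f$. Given $\mathcal D$, the Thompson recommendation has the law of $x^*$ and is independent of $f$. Hence $R^{\rm TS}=\mathbb E[f(x^*)-\mu(x^*)]$.

Integrate by parts given $\mathcal D$, use (3), and then condition on $f$:
$$\mathbb E\langle p(f),f-\mu\rangle=\sum_{\{x,x'\}}\mathbb E\big[\beta p_x(f)p_{x'}(f)\,v(x,x';f)\big].$$
As $\beta\to\infty$, the left side tends to $R^{\rm TS}$.

The function $v$ is bounded and continuous in $z$. Indeed, the chain rule for relative entropy shows that the law of $\mathcal D$, given all the sources, is Lipschitz in their values in total variation. Given $f=z$, those values are an affine function of $z$ plus a fixed Gaussian vector.

Fix a pair and write $f=g+uc$. Here $u=f(x)-f(x')$, the vector $c$ is deterministic, and $g$ is independent of $u$ and has the law of $f$ given $u=0$. We have
$$\beta p_xp_{x'}=\frac{\beta}{4\cosh^2(\beta u/2)}\,(p_x+p_{x'})^2 .$$
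The first factor has integral 1 in $u$. Substitute $u=u'/\beta$. The second factor then tends to $\mathbf 1\{g(x)=\max g\}$ almost surely, since $K\succ0$ excludes a third tied point. By dominated convergence, the summand tends to $\int v\,d\nu_{xx'}$. ∎

### A.2 Proposition 2

Condition on $\mathcal D$, and let $x_0$ maximize $\mu$. Assumption 2 gives $\Sigma\succ0$. For $x\ne x_0$ we can therefore write
$$f(x)-f(x_0)=s_x(Z_x-z_x),\qquad 0<s_x\le\kappa,\quad z_x\ge0,$$
with standard normal, possibly dependent, variables $Z_x$. Put $s_{x_0}=z_{x_0}=0$ and $Y=\max f-f(x_0)$. The conditional inference regret is $\mathbb EY$. The conditional Thompson regret is $\mathbb EY+\mathbb E[s_{x^*}z_{x^*}]$.

Fix $L\ge1$. Points with $z_x>L$ contribute at most
$$\sum_{x:\,z_x>L}s_xz_x\bar\Phi(z_x)\le n\kappa\varphi(L)$$
to the last expectation.

For the remaining points, define
$$J_u=\{x:s_x>u,\ z_x\le L\},\qquad Y_u=\max_{x\in J_u}(Z_x-z_x),\qquad u>0,$$
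with $\max\emptyset=-\infty$, and let $y=1/(L+1)$.

Fix $x\in J_u$ and condition on the residuals of the other $Z_{x'}$ after regression on $Z_x$. All regression coefficients are at most 1, so the event that $x$ attains $Y_u$ is an upper half-line in $Z_x$. Therefore
$$\mathbb P(x\text{ attains }Y_u,\ Y_u\ge y)\ge\frac{\bar\Phi(z_x+y)}{\bar\Phi(z_x)}\,\mathbb P(x\text{ attains }Y_u,\ Y_u\ge0).$$
Since $\varphi(t)/\bar\Phi(t)\le t+1$ for $t\ge0$, the ratio is at least $e^{-(L+1)y-y^2/2}\ge e^{-9/8}$. Summing over $x$ gives
$$\mathbb P(x^*\in J_u)\le\mathbb P(Y_u\ge0)\le e^{9/8}\,\mathbb P(Y_u\ge y)\le e^{9/8}\,\mathbb P(Y\ge uy).$$
Integration in $u$ yields $\mathbb E[s_{x^*};z_{x^*}\le L]\le e^{9/8}(L+1)\mathbb EY$. Averaging over $\mathcal D$, we obtain
$$R^{\rm TS}\le\big(1+e^{9/8}L(L+1)\big)R+n\kappa\varphi(L).$$
Finally, $0<R\le n\kappa$, so $h=\log(en\kappa/R)\ge1$. With $L=\sqrt{2h}$, the right side is at most $(1+10.6h+0.15)R\le12hR$. ∎

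### A.3 Theorem 1

Write $f=\mu_0+K^{1/2}w$ with $w\sim N(0,I)$, and set
$$\Psi(w)=F_\beta(\mu_0+K^{1/2}w),\qquad S=K^{-1/2}\Sigma_{\rm SF}K^{-1/2}.$$
The MF posterior of $w$ is $N(\bar w,\Gamma)$, and $0\preceq S,\Gamma\preceq I$. The SF posterior mean of $w$ has law $N(0,I-S)$.

Let $L$ be a matrix function of $S$ with $(I-S)^{1/2}\preceq L\preceq I$. Put
$$r_\beta=\mathbb E\Psi(w)-\mathbb E\Psi(Lw).$$
Since $L^2\succeq I-S$, Jensen's inequality gives $\limsup_{\beta\to\infty} r_\beta\le R_{\rm SF}$.

Let $H=\nabla^2\Psi(Lw)\succeq0$. Integrating by parts under the prior and under the posterior, respectively, gives
$$A:=\mathbb E\langle\nabla\Psi(Lw),w-Lw\rangle=\mathbb E\operatorname{tr}\big(HL(I-L)\big)\ge0,$$
$$B:=\mathbb E\langle\nabla\Psi(Lw),w-\bar w\rangle=\mathbb E\operatorname{tr}(HL\Gamma).$$
The tangent plane of $\Psi$ at $Lw$ lies below $\Psi$ at both $w$ and $\bar w$. Hence
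$$A\le r_\beta,\qquad\mathbb E\Psi(w)-\mathbb E\Psi(\bar w)\le r_\beta-A+B.$$
If $B\le CA$, the last expression is at most $\max\{1,C\}r_\beta$. Letting $\beta\to\infty$ then gives $R_{\rm MF}\le\max\{1,C\}R_{\rm SF}$. It remains to choose $L$ and find $C$.

**(i)** Take $L=l(S)$, where $l(s)=\max\{\sqrt{1-s},1/3\}$. On $[0,1]$ we have
$$\tfrac14(1+l)^2s\le2l(1-l).$$
When $l=1/3$, this says $s\le1$. Otherwise $s=1-l^2$, and it follows from $(1+l)^3\le8l$. That inequality holds at $l=1/3$ and $l=1$, and hence in between by convexity.

With $\bar\Gamma=\mathbb E[\Gamma\mid w]\preceq\rho S$, we get
$$\tfrac12(L\bar\Gamma+\bar\Gamma L)=\tfrac14(I+L)\bar\Gamma(I+L)-\tfrac14(I-L)\bar\Gamma(I-L)\preceq2\rho L(I-L).$$
Since $H$ is a positive semidefinite function of $w$, it follows that $B\le2\rho A$.

**(ii)** Take $L=I-S/2$, so that $L(I-L)\succeq S/4$. By (3), $H$ is a combination of the matrices $uu^\top$, $u=K^{1/2}e_{xx'}$, with nonnegative coefficients depending only on $w$.

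For each pair, $u^\top\Gamma u=\sigma_{\rm MF}^2$ and $u^\top Su=\sigma_{\rm SF}^2$. Using $\Gamma^2\preceq\Gamma$ and $S^2\preceq S$,
$$u^\top L\Gamma u=\sigma^2_{\rm MF}-\tfrac12\langle Su,\Gamma u\rangle\le\sigma^2_{\rm MF}+\tfrac12\sigma_{\rm SF}\sigma_{\rm MF}.$$
Its conditional expectation given $w$ is at most
$$(\rho+\sqrt\rho/2)\,\sigma^2_{\rm SF}\le(4\rho+2\sqrt\rho)\,u^\top L(I-L)u.$$
Thus $B\le(4\rho+2\sqrt\rho)A$. ∎

### A.4 Theorem 2

Write $G(x)=\langle\phi(x),Z\rangle$, with $Z$ a standard Gaussian vector. Let $\theta$ maximize $b+G/17$, and let $\pi$ be its law. For each $\epsilon>0$, we construct an index with the same law $\pi$, coupled with $M$, at which $M_T$ has expectation $P$ satisfying
$$\mathbb EG(\theta)\le17P+7\epsilon .$$
This suffices, because $\mathbb E\max(b+M_T)\ge\int b\,d\pi+P$.

Below, $I(\cdot\,;\cdot)$ denotes mutual information, and the variance of a vector means the trace of its covariance.

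**Step 1: descriptions of the index at every scale.** For a random variable $U$ coupled with $\theta$, define
$$D(U)=\mathbb E\operatorname{Var}(\phi(\theta)\mid U),\qquad J(s)=\inf_U\Big\{\frac{I(\theta;U)}s+sD(U)\Big\}.$$
Quantizing $\mathbb E[\phi(\theta)\mid U]$ shows that finitely valued $U$ give the same infimum. Taking $U=\theta$ or $U$ constant gives
$$J(s)\le\min\{s^{-1}\log n,\ s\operatorname{Var}\phi(\theta)\}.$$
Thus $J$ is summable over each of the grids $(16^k)_{k\in\mathbb Z}$ and $(4\cdot16^k)_{k\in\mathbb Z}$. Let $(s_k)$ be the grid with the smaller sum. Then $(s_k/4)$ is the other grid.

Choose finitely valued variables $U_k$ that, given $\theta$, are independent of each other and of $Z$. Take $U_k$ constant for $k\le-N$, equal to $\theta$ for $k\ge N$, and nearly optimal for $J(s_k)$ in between. Put
$$\mathsf I=\sum_k\frac{I(\theta;U_k)}{s_k},\qquad\mathsf D=\sum_ks_kD(U_k).$$
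For large $N$ we can arrange that
$$\mathsf I+\mathsf D\le\epsilon+\sum_kJ(s_k)\le\epsilon+\sum_kJ(s_k/4).\tag{4}$$

Define
$$V_k=(U_j)_{j\le k},\qquad m_k=\mathbb E[\phi(\theta)\mid V_k],\qquad I_k=I(\theta;V_k),\qquad D_k=D(V_k).$$
Conditional independence gives $I_k\le\sum_{j\le k}I(\theta;U_j)$, and clearly $D_k\le D(U_k)$. Therefore
$$\sum_k\frac{I_k}{s_k}\le\frac{16}{15}\mathsf I,\qquad\sum_k\frac{I_{k-1}}{s_k}\le\frac1{15}\mathsf I,\qquad\sum_ks_kD_k\le\mathsf D.$$

**Step 2: the Gaussian side.** For a vector $g$ that is a function of $V_k$, the Donsker–Varadhan inequality gives
$$t\,\mathbb E\langle g,Z\rangle-\tfrac12t^2\,\mathbb E|g|^2\le I(V_k;Z)\le I_k\qquad(t>0).$$
Take $g=m_k-m_{k-1}$, for which $\mathbb E|g|^2=D_{k-1}-D_k$, and optimize over $t$. Since $\sum_ks_k(D_{k-1}-D_k)=15\sum_ks_kD_k$, the Cauchy–Schwarz inequality yields
$$\mathbb EG(\theta)\le\sum_k\sqrt{2I_k(D_{k-1}-D_k)}\le\sqrt{32\,\mathsf I\,\mathsf D}.\tag{5}$$

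**Step 3: localization driven by the martingale.** Let $\Omega$ be the finite support of $V_N$, and let $p_0$ be its law. Regard $\theta$, the $V_k$ and the $m_k$ as fixed functions on $\Omega$. We let a probability vector $p_t$ on $\Omega$ evolve by
$$dp_t(\omega)=p_t(\omega)\,h_t(\omega)\cdot dW_t,\qquad h_t=\sum_ks_k\delta_{k,t},$$
where
$$\delta_{k,t}=\mathbb E_{p_t}[a_t(\theta)\mid V_k]-\mathbb E_{p_t}[a_t(\theta)\mid V_{k-1}].$$
Here $\mathbb E_{p_t}$ averages over $\Omega$ with $a_t$ held fixed. Only the terms with $-N<k\le N$ can be nonzero. They are centered and orthogonal in $L^2(p_t)$, and their sum is $a_t(\theta)-\mathbb E_{p_t}a_t(\theta)$.

To construct the process, solve
$$dl_t=h_t\cdot dW_t-\tfrac12|h_t|^2dt,\qquad l_0=\log p_0,$$
computing $h_t$ from the normalization of $e^{l_t}$. Conditional probabilities are bounded Lipschitz functions of $l_t$. This is therefore an equation with Lipschitz coefficients, driven by $M$ and its brackets, and it has a global solution. Because $h_t$ is centered, Itô's formula shows that $\sum_\omega e^{l_t(\omega)}$ remains 1. So $p_t=e^{l_t}$ is the required process, and it is a bounded martingale.

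Let $(\mathcal F_t)$ be the underlying filtration. Given $\mathcal F_T$, draw $\omega$ from $p_T$. Its conditional law given $\mathcal F_t$ is $p_t$, and its unconditional law is $p_0$. From now on, $\theta$, $V_k$ and $m_k$ are evaluated at this $\omega$, so their joint law is unchanged. Put
$$q_k=\mathbb E\int_0^T\mathbb E_{p_t}|\delta_{k,t}|^2dt,\qquad Q_k=\sum_{j\ge k}q_j.$$
We need three facts about this coupling.

*Value.* Itô's product rule and orthogonality give
$$P:=\mathbb EM_T(\theta)=\mathbb E\int_0^T\mathbb E_{p_t}[h_t\cdot a_t(\theta)]\,dt=\sum_ks_kq_k .$$

*Information.* The marginal of $p_t$ on $V_k$ solves the same equation, with $h_t$ replaced by $\sum_{j\le k}s_j\delta_{j,t}$. Apply Itô's formula to its relative entropy with respect to its initial value. The stochastic integral has mean zero because $u\log u$ is bounded on $[0,1]$. We obtain $I(V_k;p_T)=\frac12\sum_{j\le k}s_j^2q_j$, and hence
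$$I(V_k;p_T\mid V_{k-1})=\tfrac12s_k^2q_k.\tag{6}$$

*Remaining uncertainty.* Given $(\mathcal F_T,V_{k-1})$, the whole path of $a$ is known. Apply (2) to two conditionally independent copies of $\theta$. This gives the first inequality in
$$\begin{aligned}\mathbb E\operatorname{Var}(\phi(\theta)\mid\mathcal F_T,V_{k-1})&\le\int_0^T\mathbb E\operatorname{Var}(a_t(\theta)\mid\mathcal F_T,V_{k-1})\,dt\\&\le\int_0^T\mathbb E\operatorname{Var}(a_t(\theta)\mid\mathcal F_t,V_{k-1})\,dt=Q_k.\end{aligned}\tag{7}$$
The second holds because conditioning on less can only increase the expected conditional variance. The final equality is orthogonality. On the left side, $\mathcal F_T$ may be replaced by $p_T$, which determines the conditional law of $\omega$.

**Step 4: comparison of the two grids.** Fix $k$. Draw $\theta'$ from the $p_0$-conditional law of $\theta$ given $V_k$, conditionally independently of everything else. Then $(\theta',V_k)$ has the law of $(\theta,V_k)$. We use the pair $\theta'$ and $U=(p_T,V_{k-1})$ as a competitor in the definition of $J(s_k/4)$.

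By the chain rule, data processing and (6),
$$I(\theta';U)\le I_{k-1}+\tfrac12s_k^2q_k.$$

Let $\hat\phi=\mathbb E[\phi(\theta)\mid U]$. We have $\mathbb E[\phi(\theta')\mid V_k,p_T]=m_k$ and $\mathbb E|m_k-\phi(\theta)|^2=D_k$. Together with (7), these give
$$\mathbb E|\phi(\theta')-\hat\phi|^2=D_k+\mathbb E|m_k-\hat\phi|^2\le3D_k+2Q_k.$$
Consequently,
$$J(s_k/4)\le\frac{4I_{k-1}}{s_k}+2s_kq_k+\frac34s_kD_k+\frac12s_kQ_k.$$

Sum over $k\in\mathbb Z$, using $\sum_ks_kQ_k=\frac{16}{15}P$, and insert the result into (4):
$$\mathsf I+\mathsf D\le\epsilon+\frac4{15}\mathsf I+\frac34\mathsf D+\frac{38}{15}P.$$
Rearranging and applying the arithmetic–geometric mean inequality,
$$\sqrt{\tfrac{11}{15}\,\mathsf I\,\mathsf D}\le\tfrac{11}{15}\mathsf I+\tfrac14\mathsf D\le\tfrac{38}{15}P+\epsilon.$$
With (5), this gives
$$\mathbb EG(\theta)\le\sqrt{\tfrac{480}{11}}\,\Big(\tfrac{38}{15}P+\epsilon\Big)\le17P+7\epsilon.\qquad∎$$
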